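# The Farkas–Minkowski Property of Haar Systems in Two or More Variables Is Not Borel

Claude

*Autonomous unpublished manuscript*

## Foreword

Charnes, Cooper and Kortanek [1] based their dual theorem for semi-infinite programs on a compactness hypothesis drawn from Haar. Compactness alone proved insufficient, and many other hypotheses have since been proposed. We show that, from two variables on, no Borel condition on the data is necessary and sufficient for the dual theorem to hold for every objective. This remains true for $C^\infty$ data on a circle. The background results that we use are stated in the appendix.

## Introduction

A consistent system of linear inequalities in $u\in\mathbb R^n$ and a vector $P_0$ determine the programs

$$\text{I: }\ \inf u^TP_0\ \text{ subject to }\ u^TP_i\ge c_i\quad(i\in I),$$
$$\text{II: }\ \sup\sum c_i\lambda_i\ \text{ subject to }\ \sum\lambda_iP_i=P_0,\ \lambda\ge0,$$

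where $\lambda$ has finite support. The system has the *Farkas–Minkowski property* (FM) if each of its linear consequences is a finite nonnegative combination of its inequalities and $0\ge-1$. Equivalently, the conclusion of the extended dual theorem of [1] holds for every $P_0$. We call the system *gapless* if I and II have equal values for every $P_0$, attained or not.

A *Haar system* is one whose coefficient set $M=\{(P_i,c_i)\}$ is compact. It is *nonvanishing* if no $P_i$ is zero.

Duffin and Karlovitz [2] showed that a Haar system can have a gap, and corrected Haar's theorem. Duffin, Jeroslow and Karlovitz [3] gave necessary and sufficient conditions for FM. The standard such condition is that a certain cone be closed [4]. Basu, Martin and Ryan [5] characterized duality for a given objective by Fourier–Motzkin elimination.

To say that a cone is closed is still to quantify over all objectives, and one would like a test that avoids this quantifier. For semidefinite systems Pataki [6] found one: both uniform duality and its failure have finite certificates. In general, the natural candidate of bounded multipliers is too strong, as Bauschke, Borwein and Tseng [7] showed for pairs of cones.

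We rule out a whole class of candidates. A condition built from continuous functions of the data, countable limits and countable quantifiers is *Borel*. A condition is *analytic* if it asserts that a certificate passing a Borel test exists. The certificate may be a point, a sequence, a continuous function, or a member of any Polish space. Complements of analytic sets are *coanalytic*. Our main results are these.

1. Along a segment of right-hand sides of a $C^\infty$ Haar system in two variables, the parameters at which FM holds can form any coanalytic set. Hence FM is not analytic. In three variables, no analytic condition accepts all FM systems and rejects all systems with a finite positive gap.
2. There are Borel conditions $Q_\alpha$, indexed by the countable ordinals, whose union is FM. Every analytic sufficient condition implies one of them. For semialgebraic data, and other o-minimal data, $Q_n$ is already necessary, and the index $n$ is sharp.
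3. The numbers of variables in (1) are minimal, and each rises by exactly one for nonvanishing systems. For $n\ge2$ and data in a Denjoy–Carleman class, FM is Borel exactly when the class is quasianalytic.

These results concern duality for all objectives at once. The absence of a gap for one prescribed $P_0$ is a Borel condition.

The classical models for our arguments are Hurewicz's theorem on compact sets of rationals and the theory of ranks defined by derivatives [8]. Shrinking countably many pieces into one closed set is a familiar device, seen in Klee's work on projections of convex sets [9].

## The Cone of Consequences and the Size of Multipliers

Put $e=(0,1)\in\mathbb R^n\times\mathbb R$, and let $K$ be the convex cone generated by $M\cup\{-e\}$. By separation [4], the system is consistent exactly when $e\notin\overline K$, and then $\overline K$ is its set of consequences. The values of I and II are the suprema of $c$ over $(P_0,c)\in\overline K$ and over $(P_0,c)\in K$, respectively. By homogeneity,

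$$\text{FM}\iff\overline K=K,\qquad\text{gapless}\iff\overline K-e\subset K.\tag{1}$$

Both terms will always include consistency.

Let $\mu(y)$ be the infimum of $\sum\lambda_j$ over representations $y=\sum\lambda_jm_j$ with $\lambda_j\ge0$ and $m_j\in M\cup\{-e\}$. The function $\mu$ is sublinear and is finite exactly on $K$. It is therefore bounded on every polytope in $K$.

For a Haar system the sets

$$K_r=\{\mu\le r\}=r\operatorname{conv}(M\cup\{-e,0\}),\qquad r>0,$$

are compact, and they depend continuously on $M$ in the Hausdorff metric. So the relations $y\in K$ and $y\in\overline K$ are Borel in $(M,y)$. By (1), **the FM systems and the gapless systems form coanalytic sets.** The same holds in spaces of continuous coefficient functions on a compact index set, since $M$ depends continuously on these functions.

The corrected theorem of Haar has the following well-known form.

**Lemma 1.** *If $M$ is compact and $0\notin\operatorname{conv}(M\cup\{-e\})$, then $K$ is closed and $\mu(y)\le C|y|$ on $K$. This applies whenever some $u$ satisfies all the inequalities strictly.*

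**Proof.** If $d>0$ is the distance from $0$ to the convex hull, then $|\sum\lambda_jm_j|\ge d\sum\lambda_j$. Thus every bounded part of $K$ lies in a compact set $K_r$. A strict solution $u$ gives a linear function $(P,c)\mapsto u^TP-c$ that is positive on $M\cup\{-e\}$. Q.E.D.

## The Realization Theorem

Let $\mathbb T=\mathbb R/\mathbb Z$. Throughout, $\mathcal E$ denotes $C^\infty(\mathbb T)$ or any non-quasianalytic class of Appendix B.

**Theorem 1 (Realization Theorem).** *For every coanalytic $A\subset[0,1]$ there are families of consistent systems as follows, with index $t\in\mathbb T$, coefficients in $\mathcal E$, and parameter $s\in[0,1]$.*

*(i) A family $u^TP(t)\ge c(t)+s\,d(t)$ in two variables that is FM exactly for $s\in A$.*

*(ii) A family $u^T(P(t)+sR(t))\ge c(t)$ in three variables that is FM for $s\in A$, while for each $s\notin A$ some $P_0$ gives $\min\mathrm I=1$ and $\max\mathrm{II}=0$.*

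*With one more variable, both families can be made nonvanishing.*

By the preceding section, only coanalytic sets can occur. Taking $A$ coanalytic but not analytic proves result (1), because an analytic condition holds on an analytic set of parameters.

The mechanism is visible in a simple example.

**Example.** Represent the inequality $u_1+xu_2\ge z$ by the point $(x,z)$. Suppose the points of a consistent system accumulate at $(\xi,-\xi^2)$, and all lie strictly below the tangent there to the parabola $z=-x^2$. Then $u_1+\xi u_2\ge-\xi^2$ is a consequence. Multipliers representing it would sum to one, but a convex combination of the points stays strictly below the tangent. So the system is not FM. We call this the *tangent test*.

Together with Lemma 1, the test shows that for nonempty $E\subset[0,1]$,

$$u_1+xu_2\ge-x^2\ \ (x\in E)\quad\text{is FM exactly when $E$ is closed.}\tag{2}$$

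We now let the points move vertically at constant speeds.

**Lemma 2.** *For every coanalytic $A\subset[0,1]$ there is a bounded sequence $(x_i,z_i,y_i)$ such that the planar sets $E_s=\{(x_i,z_i+sy_i)\}$ have these properties.*

*(a) If $s\in A$, then $\overline{E_s}\subset\operatorname{conv}E_s$.*

*(b) If $s\in[0,1]\setminus A$, there is $\xi\in(0,1)$ such that $E_s$ accumulates at $(\xi,-\xi^2)$ and lies strictly below the tangent there.*

**Proof.** If $A=[0,1]$, one fixed point suffices. Otherwise let $\mathcal N$ be the space of infinite subsets of $\{1,2,\dots\}$, and choose a continuous map $f$ of $\mathcal N$ onto $[0,1]\setminus A$.

Put $\delta_k=2^{-3^k}$, so that $\sum_{j>k}\delta_j\le2\delta_k^3<\delta_k/2$. For any set $b$ of positive integers put $x(b)=\sum_{k\in b}\delta_k$. This map is continuous and injective on Cantor space.

Let $a$ be a finite nonempty set with largest element $k$. We say that $b\in\mathcal N$ *extends* $a$ if $b\cap[1,k]=a$. The first place where $a$ and $b$ differ shows that

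$$0<x(b)-x(a)\le2\delta_k^3\ \text{ if $b$ extends $a$},\qquad|x(b)-x(a)|>\delta_k/2\ \text{ otherwise.}\tag{3}$$

Let $l_a$ and $r_a$ be the infimum and supremum of $f$ over the extensions of $a$. The set $E_s$ consists of $(0,0)$, $(1,-1)$, and three points for each $a$. These three have abscissa $x(a)$, and their signed heights above the parabola are

$$0,\qquad\frac{\delta_k^2}8(l_a-s),\qquad\frac{\delta_k^2}8(s-r_a).\tag{4}$$

Only finitely many $a$ have a given largest element, so the heights tend to zero. Hence $\overline{E_s}$ consists of $E_s$ and the points $(x(b),-x(b)^2)$ with $b\in\mathcal N$.

To prove (b), write $s=f(b)$ and put $\xi=x(b)$. The tangent at $\xi$ has height $(x-\xi)^2$ above the parabola. If $b$ extends $a$, the heights (4) are nonpositive and $x(a)\ne\xi$. Otherwise they are at most $\delta_k^2/8<(x(a)-\xi)^2$. The points $(0,0)$ and $(1,-1)$ also lie strictly below the tangent.

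To prove (a), let $s\in A$, $b\in\mathcal N$ and $\xi=x(b)$. Put $d=|s-f(b)|>0$. Take $a=b\cap[1,k]$ with $k\in b$ large. By continuity, $[l_a,r_a]$ lies within $d/2$ of $f(b)$. So one of the heights (4), call it $\rho$, satisfies

$$\rho\ge\delta_k^2d/16\ge2\delta_k^3\ge\xi-x(a).\tag{5}$$

Join the corresponding point to $(1,-1)$. At abscissa $\xi$, this segment has height

$$(1-\xi)\left[\frac{\rho}{1-x(a)}-(\xi-x(a))\right]\ge0$$

above the parabola. The segment from $(0,0)$ to $(1,-1)$ passes below the parabola. Thus $(\xi,-\xi^2)\in\operatorname{conv}E_s$. Q.E.D.

### Proof of the Realization Theorem

Consider first the two systems

$$u_1+x_iu_2\ge z_i+sy_i\quad(i\ge1),\tag{6}$$

$$u_1+x_iu_2+(z_i+sy_i)u_3\ge1\quad(i\ge1),\qquad u_1+xu_2-x^2u_3\ge0\quad(0\le x\le1).\tag{7}$$

The closures of their coefficient sets are compact and admit strict solutions, with $u_1$ large. For $s\in A$, Lemma 2(a) shows that taking these closures does not enlarge $K$. Both systems are then FM by Lemma 1.

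For $s\notin A$, the tangent test shows that (6) is not FM. In (7) take $P_0=(1,\xi,-\xi^2)$. A passage to the limit gives $u^TP_0\ge1$ for every solution, with equality at $u=(1,0,0)$. A solution of II expresses $(\xi,-\xi^2)$ as a convex combination of points of $E_s$ and of the parabola. All these points except $(\xi,-\xi^2)$ itself lie strictly below the tangent. So II has exactly one solution, and its value is $0$.

It remains to index the systems smoothly. Choose nonzero nonnegative functions $\varphi_0,\varphi_1,\ldots\in\mathcal E$ with disjoint supports. Arrange that all vanish at $1/4$ and $3/4$, and that $\varphi_1(0)>0$ and $\varphi_2(1/2)>0$. If $m_i+sm_i'$ is the coefficient vector of the $i$th inequality, including its right side, put

$$m_s(t)=\sum_{i\ge1}\varepsilon_i\varphi_i(t)(m_i+sm_i').\tag{8}$$

Here the $\varepsilon_i>0$ are so small that both parts of the series converge in the Fréchet space $\mathcal E^{n+1}$. For (7), add the term $\varphi_0(t)(1,x(t),-x(t)^2,0)$ with $x(t)=\sin^22\pi Nt$. For large $N$, $x(t)$ covers $[0,1]$ on an interval where $\varphi_0>0$. The cone $K$ is unchanged, which proves (i) and (ii).

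Finally, introduce a variable $u_0$ with coefficient $\sin2\pi t$. The resulting systems are nonvanishing. They contain $\pm u_0\ge0$, so their cones are $\mathbb R\times K$ and all the conclusions persist. Q.E.D.

## A Transfinite Scale of Qualifications

Fix a Haar system. For compact $F\subset\mathbb R^{n+1}$ define

$$F'=\bigcap_{r=1}^\infty\overline{F\setminus K_r}.$$

This is the set of points at which $\mu|_F$ is not locally bounded. The operation is monotone in $F$. Put $F^0=F$ and $F^{\alpha+1}=(F^\alpha)'$, and take intersections at limit ordinals.

**Lemma 3.** *The function $\mu$ is finite on $F$ exactly when $F^\alpha=\emptyset$ for some countable $\alpha$. In that case $F'$ is nowhere dense in $F$. For each countable $\alpha$, the map $(M,F)\mapsto F^\alpha$ is Borel.*

**Proof.** A point with $\mu=\infty$ is never removed. If $F\subset\bigcup K_r$, Baire's theorem shows that $F'$ is nowhere dense in $F$. The same applies to each $F^\alpha$, so these sets decrease strictly until they are empty. Such a chain is countable.

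For open $U$, the condition that $\overline{F\setminus K_r}$ meet $U$ is open in $(M,F)$. Hence $\overline{F\setminus K_r}$ is a Borel function of $(M,F)$. Decreasing countable intersections of compact sets are Hausdorff limits, and induction on $\alpha$ completes the proof. Q.E.D.

We apply the lemma to

$$S=\{y\in\overline K:|y|=1\},\qquad G_j=\{y\in\overline K:|y|\le j\}-e.$$

These are Borel functions of $M$, since meeting a given open set is again an open condition. A consistent Haar system satisfies **condition $Q_\alpha$** if $S^\alpha=\emptyset$.

Thus $Q_1$ says that every consequence $y$ has multipliers of total size at most $C|y|$. It holds for finite systems and under the hypothesis of Lemma 1. Condition $Q_2$ allows the multipliers to blow up near a closed exceptional set, provided that they are bounded on that set itself.

**Theorem 2 (Exhaustion Theorem).**

*(i) Each $Q_\alpha$ is Borel. A Haar system is FM exactly when it satisfies $Q_\alpha$ for some countable $\alpha$.*

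*(ii) Every analytic condition on Haar systems that implies FM implies one fixed $Q_\alpha$ with $\alpha$ countable.*

*(iii) For each countable $\alpha\ge1$, some system in two variables with coefficients in $\mathcal E$ satisfies $Q_{\alpha+1}$ but not $Q_\alpha$.*

**Proof.** Part (i) follows from (1) and Lemma 3.

For (ii) we use the usual boundedness argument. Suppose an analytic set $\mathcal S$ of FM systems lies in no $Q_\alpha$. We claim that a linear order $\prec$ on $\mathbb N$ is a well-order exactly when there are $M\in\mathcal S$ and nonempty compact sets $F_i\subset S$ with

$$F_j\subset F_i'\quad\text{whenever }i\prec j.$$

Given a well-order of type $\alpha$, choose $M\in\mathcal S$ that violates $Q_\alpha$ and use the sets $S^\beta$, $\beta<\alpha$. Conversely, given the $F_i$, let $\beta_i$ be the largest ordinal with $F_i\subset S^{\beta_i}$. It exists because the chain ends in $\emptyset$ and is continuous at limits. Monotonicity gives $\beta_j>\beta_i$ when $i\prec j$, which proves the claim. The claim makes the set of well-orders analytic, and this is false.

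For (iii), take a countable compact set $E=\{x_1,x_2,\dots\}\subset[0,1]$ whose Cantor–Bendixson derivative $E^{(\alpha)}$ is one point. Index system (2) as in (8). Its cone is closed and has a planar base, whose extreme points correspond to $E$ and to $-e$.

Away from the accumulation points of $E$, this base is locally a polygon, so $\mu$ is locally bounded there. By extremality,

$$\mu(1,x_i,-x_i^2)=\frac1{\varepsilon_i\max\varphi_i}\longrightarrow\infty.$$

By induction, for $\beta\ge1$ the set $S^\beta$ consists of the unit vectors corresponding to $E^{(\beta)}$. Q.E.D.

For tame data the scale stops at a finite stage.

**Theorem 3 (Definable Systems).** *Let a Haar system in $n$ variables have a coefficient set definable in an o-minimal structure. It is FM exactly when it satisfies $Q_n$. If consistent, it is gapless exactly when $G_j^{\,n+2}=\emptyset$ for all $j$. For every $n$, some semialgebraic FM Haar system violates $Q_{n-1}$.*

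**Proof.** Sufficiency follows from Lemma 3.

By Carathéodory's theorem $\mu$ is definable. Let $F$ be nonempty, compact and definable, with $\mu$ finite on $F$. Then $F'$ is definable and lies in the frontier of $F\setminus F'$, so $\dim F'<\dim F$. This proves necessity for gapless systems.

Now let $K$ be closed, and let $Z$ be the part of $S$ in the relative boundary of $K$. We show that $S'\subset Z'$. By convexity, $\mu$ is locally bounded on the relative interior of $K$.

Let $y\in Z\setminus Z'$, let $v$ be a relative interior point, and fix a small $\theta>0$. Then $y-\theta v\notin K$, and the same holds for all $\tilde y\in K$ near $y$. So $\tilde y=z+\theta'v$, where $0\le\theta'<\theta$ and $z$ is a relative boundary point near $y$. Hence $\mu(\tilde y)\le\mu(z)+\theta\mu(v)$ is bounded.

Thus $S'\subset Z'$. Since $\dim Z\le n-1$, we have $\dim S'\le n-2$, and therefore $S^n=\emptyset$.

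For sharpness, let $w(x)$ be the absolute value of the first nonzero coordinate of a unit vector $x\in\mathbb R^n$. This function is positive and upper semicontinuous. Hence

$$M=\{\theta w(x)(x,-1):|x|=1,\ 0\le\theta\le1\}$$

is compact and semialgebraic. Its cone $K=\{(P,c):c\le-|P|\}$ is closed, and $\mu(x,-1)=1/w(x)$ by extremality. By induction on $k\le n-1$, the set $S^k$ contains every $(x,-1)/\sqrt2$ with $x_1=\dots=x_k=0$. So $S^{n-1}\ne\emptyset$. Q.E.D.

## Where the Borel Cases End

**Theorem 4 (Dimension and Smoothness).** *Among systems with coefficients in $\mathcal E$, each property is Borel in the range shown below and is complete coanalytic for every larger $n$.*

| | FM | gapless |
|---|---|---|
| all systems | $n=1$ | $n\le2$ |
| nonvanishing systems | $n\le2$ | $n\le3$ |

*In each quasianalytic class of Appendix B, both properties are Borel for every $n$.*

**Proof.** Theorem 1 with $A$ complete gives completeness, after we add variables with zero coefficients if necessary. Quasianalytic data are definable, so the last assertion follows from Theorem 3 and Lemma 3.

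For the first column we show that FM implies $Q_1$. If $n=1$, the closed cone $K$ is planar, hence polyhedral. If $n=2$ and the system is nonvanishing, either Lemma 1 applies or $K$ contains a line. In the latter case $K$ is again polyhedral.

For the second column we show that a gapless system has $G_j''=\emptyset$. Let $V$ be the cone generated by the $P_i$, and let $W\subset V$ be a polyhedral cone. We claim that $\mu$ is locally bounded on $G_j\cap(W\times\mathbb R)$.

Choose generators $W_k$ of $W$ and numbers $d_k$ with $(W_k,d_k)\in K$. Let $(P_0,c_0)\in G_j\cap(W\times\mathbb R)$. Since the system is gapless, $(P_0,c_0+\frac12)\in K$. For $P\in W$, the vector $P-P_0$ lies in the cone generated by $-P_0$ and the $W_k$. Hence

$$P=(1-\theta)P_0+\sum\theta_kW_k,\qquad0\le\theta,\theta_k\le C|P-P_0|.$$

For $(P,c)$ near $(P_0,c_0)$, the vector $(1-\theta)(P_0,c_0+\frac12)+\sum\theta_k(W_k,d_k)$ exceeds $(P,c)$ by a bounded positive multiple of $e$. This proves the claim.

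If $n\le2$, put $L=\{0\}$. If $n=3$ and the system is nonvanishing, there are two cases. When $0\notin\operatorname{conv}\{P_i\}$, a strict solution exists and Lemma 1 gives $G_j'=\emptyset$. Otherwise $V$ contains a line through $0$, which we call $L$.

Now $V/L$ has dimension at most two. So near each point of $V\setminus L$, the cone $V$ agrees with a polyhedral subcone. Since $G_j\subset K\subset V\times\mathbb R$, the claim gives $G_j'\subset L\times\mathbb R$. Applied with $W=L$, it then gives $G_j''=\emptyset$. Q.E.D.

In applications the left sides are often polynomials and only the right side is arbitrary. The dimension of the index set then matters.

**Theorem 5 (Analytic Left Sides).**

*(i) For real-analytic $P:\mathbb T\to\mathbb R^n$, the set of $c\in C(\mathbb T)$ for which $u^TP(t)\ge c(t)$ is FM is Borel.*

*(ii) For every coanalytic $A\subset[0,1]$ there are $c,d\in C^\infty([0,1]^2)$ such that*

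$$-u_0\ge0,\qquad u_0+yu_1+xyu_2\ge c(x,y)+s\,d(x,y)\quad(0\le x,y\le1)$$

*is consistent for all $s\in[0,1]$ and is FM exactly for $s\in A$.*

**Proof.** (i) For a consistent system, put $L=\overline K\cap-\overline K$ and let $\pi$ be the projection onto $L^\perp$. The cone $C_0=\overline K\cap L^\perp$ is closed and pointed. FM says that $L\subset K$ and that no extreme ray of $C_0$ is missing from $K$.

The first condition is Borel, since it says that the unit ball of $L$ lies in some $K_r$. The relation "$y$ is a unit vector on a missing extreme ray" is also Borel. Indeed, nonextremality says that, for some $k$, $y$ is the midpoint of two points of $C_0$ of norm at most $2$ and at distance at least $1/k$ from $\mathbb Ry$. By the Lusin–Novikov theorem, it suffices to show that only finitely many rays are missing when $L\subset K$.

Write $m(t)=(P(t),c(t))$. Extreme points of the closed convex hull of a bounded set lie in the closure of that set. So a missing ray is a limit of rays through nonzero vectors $\pi m(t_k)$, where we may assume $t_k\to t_*$. We must have $\pi m(t_*)=0$, since $\pi K\subset K$.

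Let $q$ be the quotient map by $L+\mathbb Re$. Its kernel in $L^\perp$ is a line, and $qm(t)$ is analytic because it does not involve $c(t)$. If $qm\equiv0$, then $C_0$ lies in that line and we are done.

Otherwise $t_*$ is one of finitely many zeros of $qm$. The image under $q$ of the missing ray lies on the line spanned by the first nonzero Taylor coefficient of $qm$ at $t_*$. So the missing rays lie in finitely many planes. Each plane contains at most two extreme rays.

(ii) For $A=[0,1]$ take $c=d=0$. Otherwise use the notation of Lemma 2. The complement of $\{x(b):b\in\mathcal N\}$ in $[0,1]$ is a countable union of closed sets. List the following functions as $h_j(x,s)$:

- for each of these closed sets, a smooth nonpositive function of $x$ that vanishes exactly on it;
- for each $a$ and each height $\rho(s)$ in (4), the function $\rho(s)-(x-x(a))^2$.

Let $(\psi_j)$ be a smooth partition of unity on $(0,1]$, with compact supports, such that each $\psi_j$ equals $1$ somewhere. For small enough $\varepsilon_j\in(0,1]$, the function

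$$g_s(x,y)=\sum_j\varepsilon_j\psi_j(y)h_j(x,s)$$

is smooth on the closed square, affine in $s$, and zero at $y=0$. Put $c+sd=y(g_s-x^2)$. The system contains $\pm u_0\ge0$, so it is FM exactly when

$$u_1+xu_2\ge g_s(x,y)-x^2\qquad(0\le x\le1,\ 0<y\le1)$$

is FM.

If $s\in A$, every $x$ has some $h_j(x,s)\ge0$; for $x=x(b)$ this follows from (5). The limiting inequalities at $y=0$ therefore already lie in the cone, and Lemma 1 gives FM.

If $s=f(b)$ and $\xi=x(b)$, then $h_j(x,s)<(x-\xi)^2$ for all $j$ and $x$. This is immediate except when $h_j$ comes from a set $a$ that $b$ does not extend. In that case (3) gives

$$(x-x(a))^2+(x-\xi)^2\ge\tfrac12(x(a)-\xi)^2>\delta_k^2/8\ge\rho(s).$$

Hence $g_s(x,y)<(x-\xi)^2$ for $y>0$, and the tangent test applies. Q.E.D.

One may also ask whether knowing the solution set helps.

**Theorem 6 (Prescribed Solution Set).** *Let $X\subset\mathbb R^n$ be nonempty, closed and convex. Among Haar systems with solution set $X$, FM is equivalent to a Borel condition if and only if $X$ is the solution set of some countable FM system.*

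**Proof.** Let $C$ be the cone of inequalities valid on $X$. If $C$ has countably many generators, FM says that each of them lies in $K$, and this is Borel.

Otherwise write $C=L\oplus C_0$, with $L$ a subspace and $C_0$ pointed, and let $B$ be a compact base of $C_0$. The extreme points of $B$ form an uncountable $G_\delta$ set. So they contain a Cantor set $\Gamma$ that avoids the ray through the $C_0$-component of $-e$. Let $D=\{d_1,d_2,\dots\}$ be dense in $\Gamma$. For nonempty compact $H\subset\Gamma$ put

$$M_H=\{\operatorname{dist}(y,H)\,y:y\in B\}\cup\{2^{-j}d_j:j\ge1\}\cup\{\pm\text{ a basis of }L\}.$$

This compact set depends continuously on $H$. Its cone is dense in $C$, so its solution set is $X$. The extreme points of $B$ missing from its cone are exactly those of $H\setminus D$. Thus FM holds exactly when $H\subset D$, which is not a Borel condition by Hurewicz's theorem. Q.E.D.

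## Polynomial Data and Convex Programs

The obstruction persists for systems that have a finite description.

**Theorem 7.** *There are polynomials $p_1,p_2,q$ with integer coefficients such that the systems*

$$p_1(N,i)u_1+p_2(N,i)u_2\ge q(N,i)\qquad(i\in\mathbb N^k)$$

*are all consistent, and the set of $N\in\mathbb N$ for which the system is FM is $\Pi^1_1$-complete. In particular, this set is not arithmetical.*

**Proof.** Take the trees $T_N$ of Appendix A, and put $E_N=\{0,1\}\cup\{x(a):a\in T_N\}$. This set of rationals is closed exactly when $T_N$ has no infinite branch.

By Matiyasevich's theorem there is an integer polynomial $D(N,p,r,z)$ that has a zero $z\in\mathbb N^{k-2}$ exactly when $p+r>0$ and $p/(p+r)\in E_N$. With $i=(p,r,z)$, take

$$(p+r)^2u_1+p(p+r)u_2\ge-p^2-(p+r)^2D^2.$$

The point $u=0$ is a solution. The rows with $p+r=0$ are trivial, and those with $D=0$ give system (2) for $E_N$. Every other row corresponds to a point with abscissa in $[0,1]$ and ordinate at most $-1$. Such a row is generated by $-e$ and the rows for $x=0$ and $x=1$. The result follows from (2). Q.E.D.

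Finally, as in [1], we pass to convex programming. Part (i) below concerns the classical problem of when a linear image of a closed cone is closed [10].

**Theorem 8.** *Let $A\subset[0,1]$ be coanalytic, and let $s$ range over $[0,1]$.*

*(i) There are a closed convex cone $C\subset\mathbb R^5$ and linear maps $U,V:\mathbb R^5\to\mathbb R^3$ such that $(U+sV)C$ is closed exactly for $s\in A$.*

*(ii) There are convex functions $g_s\in C^\infty(\mathbb R^3)$, continuous in $s$, for which the program $\inf\{u^TP_0:g_s(u)\le0\}$ is feasible and behaves as follows. For $s\in A$ it has no Lagrangian duality gap for any $P_0$. For $s\notin A$ it has a gap of $1$ for some $P_0$.*

**Proof.** (i) Let $C$ be generated by $(0,0,0,0,1)$ and the vectors $(2^{-i}(1,x_i,z_i,y_i),1)$, with the sequence of Lemma 2. These vectors form a compact set in a hyperplane that misses $0$, so $C$ is closed. Its image under $v\mapsto(v_1,v_2,v_3+sv_4)$ is the cone over $\operatorname{conv}E_s$. By Lemma 2, this is closed exactly for $s\in A$.

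(ii) Let $M_s$ be the coefficient set in Theorem 1(ii), and put

$$h_s(u)=\max\{c-u^TP:(P,c)\in M_s\cup\{0\}\}.$$

For $\lambda\ge0$, the minimax theorem gives

$$\inf_u\,[u^TP_0+\lambda h_s(u)]=\sup\{c:(P_0,c)\in\lambda\operatorname{conv}(M_s\cup\{0\})\}.$$

So the Lagrangian dual for the constraint $h_s\le0$ has the same value as II.

The functions $h_s$ are uniformly Lipschitz. Convolving $(h_s-2/k)_+$ with a narrow mollifier gives a smooth convex function $h_{s,k}$ with

$$(h_s-3/k)_+\le h_{s,k}\le(h_s-1/k)_+.$$

Put $g_s=\sum\varepsilon_kh_{s,k}$. Choose $\varepsilon_k>0$ with $\sum\varepsilon_k\le1$, and so small that the series converges in $C^\infty(\mathbb R^3)$ uniformly in $s$. Then

$$\varepsilon_k(h_s-3/k)_+\le g_s\le h_s\qquad\text{for all }k.$$

Hence $g_s$ and $h_s$ define the same feasible set. By the right inequality, the dual value for $g_s$ is at most that for $h_s$. By the left inequality, the multiplier $\lambda/\varepsilon_k$ for $g_s$ loses at most $3\lambda/k$ against the multiplier $\lambda$ for $h_s$. The dual values are therefore equal, and Theorem 1(ii) applies. Q.E.D.

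## Appendix

### A. Facts from Descriptive Set Theory and Computability

The following facts are in [8]. The compact subsets of $\mathbb R^m$ form a Polish space under the Hausdorff metric, with $\emptyset$ isolated. Its Borel sets are generated by the conditions "$F$ meets $U$" with $U$ open. Analytic sets are preserved by Borel images, Borel preimages and countable intersections. Every nonempty analytic set is a continuous image of Baire space, which is homeomorphic to $\mathcal N$.

A coanalytic set is *complete* if every coanalytic subset of Cantor space is a continuous preimage of it. Complete sets exist in $[0,1]$, and no complete set is analytic. The well-orders of $\mathbb N$ form a complete set. So do the compact subsets of a countable dense set in a Cantor set (Hurewicz). A Borel relation with countable sections has a Borel projection (Lusin–Novikov).

A *tree* here is a family of finite sets of positive integers that is closed under initial segments. An infinite branch is an infinite set whose finite initial segments all lie in the tree. There is a uniformly computable sequence of trees $T_N$ for which $\{N:T_N\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete (Kleene; see [11]). Every computably enumerable relation on $\mathbb N=\{0,1,\dots\}$ is the projection of the set of zeros in $\mathbb N$ of an integer polynomial [12].

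### B. Classes of Smooth Functions

Let $1=w_0\le w_1\le\cdots$ be a log-convex sequence. Its *Denjoy–Carleman class* (of Beurling type) consists of the $f\in C^\infty(\mathbb T)$ with

$$\sup_k\frac{\|f^{(k)}\|_\infty}{r^k\,k!\,w_k}<\infty\qquad\text{for every }r>0.$$

It is a separable Fréchet algebra that contains the trigonometric polynomials. It is *quasianalytic* if $\sum w_k/((k+1)w_{k+1})=\infty$. Otherwise it contains nonnegative functions that are positive at a given point and supported in a given neighborhood of that point [13, §1.3].

An expansion of the real field is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. The semialgebraic sets give the basic example. In any such structure, $\dim(\overline Z\setminus Z)<\dim Z$ for every nonempty definable set $Z$ [14]. The members of a quasianalytic class, restricted to $[0,1]$, are definable in an o-minimal structure [15].
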